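# Generalized Sobol sensitivity indices for dependent variables: when does the Gram–Schmidt procedure converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hierarchically orthogonal Gram–Schmidt (HOGS) procedure computes generalized Sobol indices from $L$ basis functions per input. We determine when it recovers the true decomposition as $L\to\infty$. For polynomial bases on a cube, Muckenhoupt marginals and interactions of order two, it converges for every model if and only if the decomposition exists and the bivariate copula densities satisfy an explicit condition on their geometric means. This is a corona condition in the sense of Carleson. Convergence for all bounded bases is characterized by harmonic means. For Gaussian inputs and Hermite bases, at any order $d\ge2$, the procedure converges if and only if each input is correlated with at most one other. Otherwise it is exponentially unstable, and the computed indices of a generic model are unbounded. Legendre bases on the uniform scale converge at order two for every nondegenerate Gaussian copula. Finally, oversampling the orthogonality constraints restores convergence at every order.

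**AMS classification:** 62G08, 62H99, 30H80, 42C05.

## 1. Introduction

Variance-based sensitivity analysis writes a model output as a sum of main effects and interactions. For dependent inputs, Stone [2], Hooker [3] and Chastaing *et al.* [4] identify the summands by making each one orthogonal to all functions of fewer of its variables. The result is the hierarchically orthogonal functional decomposition (HOFD), from which generalized Sobol indices are defined. Its existence is proved in [4] under a lower bound on the joint density, and by Il Idrissi *et al.* [5] under a condition on angles between subspaces. Both conditions can fail for Gaussian inputs [6, 7].

The components are seldom explicit. Li and Rabitz [8] expand them on finite bases. Chastaing, Gamboa and Prieur [1] construct suitable bases by the HOGS procedure, which orthogonalizes each tensor product of univariate functions against those involving fewer variables. They prove consistency when the number $L$ of univariate functions is fixed. Champion *et al.* [9] let the number of inputs grow, with $L$ still fixed. Both papers use interactions of order two in their computations.

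For fixed $L$, however, the limit of the estimator is in general not the HOFD. The theory of Stone [2] and Huang [10] covers growing bases when the density is bounded above and below. The Riesz bases of Ferrere *et al.* [11] need the same assumption. Rahman [12] treats unbounded supports with a different construction, ordered by total degree. To our knowledge, no necessary condition for convergence of the HOGS procedure was known, and no example of divergence.

One might expect convergence whenever the HOFD exists. This would follow if the computed interaction spaces were contained in the exact ones, as written in [1, Section 3]. But a computed interaction is orthogonal to only finitely many main effects. It may be very close to a main effect that was left out, and two interactions that share an input may then nearly cancel.

We identify the distributions for which this happens. At order two the answer depends only on bivariate laws. For polynomials it is governed by their geometric means (Theorem 3.1), and for arbitrary bases by their harmonic means (Theorem 3.2). The Gaussian case with Hermite bases is settled at every order (Theorem 3.3). There the procedure converges only for independent pairs of dependent inputs, which is the restriction that it was designed to remove.

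Our analytic tools are classical: Szegő's and Beurling's theorems [13], the weighted Hilbert transform [14] and the vector-valued corona theorem [15, 16]. The link between corona conditions and angles between subspaces is familiar from the theory of the shift operator [17]. The equivalence of convergence and stability is the usual Lax principle.

Section 2 fixes the notation and reduces convergence to stability. Section 3 states the main results, and Section 4 gives a modified procedure. Section 5 treats standard dependence models. The proofs are gathered in the Appendix.

## 2. Generalized Sobol indices and the HOGS procedure

### 2.1. First settings

Let $\mathbf X=(X_1,\dots,X_p)$, $p\ge3$, have diffuse marginals $P_i$ and law $P\ll\otimes_iP_i$. Let $Y=\eta(\mathbf X)$ with $\eta\in L^2(P)$. Norms and distances are those of $L^2(P)$, and $\subset$ denotes strict inclusion. For $u\subseteq[1:p]$, $P_u$ is the law of $\mathbf X_u$ and $-u$ is the complement of $u$. For disjoint $u,v$ we put
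$$c_{uv}=\frac{dP_{u\cup v}}{d(P_u\otimes P_v)}.$$
Thus $c_{ij}$ is the copula density of $(X_i,X_j)$, written in the original coordinates.

Let $H_u$ be the space of square-integrable functions of $\mathbf X_u$, and let $H_u^0=H_u\cap(\sum_{v\subset u}H_v)^\perp$. Fix an order $2\le d\le p$, and let $\mathcal H_d$ be the closure of $\sum_{|u|\le d}H_u$. The spaces $H_u^0$, $|u|\le d$, have dense sum in $\mathcal H_d$. By the open mapping theorem, every element of $\mathcal H_d$ has a unique decomposition along them if and only if, for some $K<\infty$,
$$\sum_{|u|\le d}\|h_u\|^2\le K^2\Big\|\sum_{|u|\le d}h_u\Big\|^2\qquad\text{for all }h_u\in H_u^0.\tag{E$_d$}$$

Under (E$_d$), we write $\eta_u$ for the components of the orthogonal projection of $\eta$ onto $\mathcal H_d$. For $d\ge p-1$ they are the HOFD components of $\eta$ itself. By hierarchical orthogonality, the generalized index of [1] equals
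$$S_u=\operatorname{Cov}(\eta_u,Y)/V(Y).$$

Some statements use the following hypothesis of [1]:
$$P\text{ is equivalent to }\otimes_iP_i.\tag{H.1}$$

### 2.2. The procedure and its stability

For each $i$, take an orthonormal basis $(\psi^i_l)_{l\ge0}$ of $L^2(P_i)$ with $\psi_0^i=1$. We always assume that the products $\prod_{i\in u}\psi^i_{l_i}$ belong to $H_u$, are linearly independent, and span a dense subspace of it. This holds for polynomials if $\mathbf X$ has a density on a cube or is a nondegenerate Gaussian vector. Under (H.1) it also holds for *bounded bases*, meaning that each $\psi_l^i$ is bounded. Density then follows by approximating a product of bounded functions one factor at a time.

Let $H_u^L$ be the span of the products with all $l_i\le L$. The HOGS procedure constructs the spaces
$$H_u^{0,L}=H_u^L\cap\Big(\sum_{v\subset u}H_v^L\Big)^\perp,\qquad |u|\le d,$$
whose sum is direct. Project $\eta$ orthogonally onto this sum, and call the components $\eta_u^L=E_u^L\eta$. Put
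$$S_u^L=\operatorname{Cov}(\eta_u^L,Y)/V(Y).$$
For fixed $L$, the least-squares estimators of [1] are continuous functions of finitely many empirical moments, and converge almost surely to $\eta_u^L$ and $S_u^L$. The failures described below therefore persist with unlimited data.

We say that the procedure *converges* if every $\eta_u^L$ converges in $L^2(P)$ as $L\to\infty$, for every $\eta$. Let $\kappa_L$ be the smallest constant such that
$$\sum_{|u|\le d}\|f_u\|^2\le\kappa_L^2\Big\|\sum_{|u|\le d}f_u\Big\|^2\qquad\text{for all }f_u\in H_u^{0,L}.$$
It is nondecreasing in $d$.

**Proposition 2.1.**

1. *If $\liminf_L\kappa_L<\infty$, then (E$_d$) holds.*
2. *Under (E$_d$),*
$$\|\eta_u^L-\eta_u\|\le(1+\kappa_L)\sum_{|v|\le d}\operatorname{dist}(\eta_v,H_v^L).$$
*Hence, if $\sup_L\kappa_L<\infty$, then $\eta_u^L\to\eta_u$ and $S_u^L\to S_u$.*
3. *If $\sup_L\kappa_L=\infty$, there is a set $u$ such that $\sup_L|S_u^L|=\infty$ for all $\eta$ outside a meagre subset of $\mathcal H_d$.*

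## 3. Convergence of the HOGS procedure

### 3.1. Polynomial bases

Suppose that $\mathbf X$ has a Lebesgue density on $[-1,1]^p$, which may vanish or be unbounded. We assume that each marginal density $w_i$ satisfies Muckenhoupt's condition
$$\sup_J\ \frac1{|J|^2}\int_Jw_i\int_J\frac1{w_i}<\infty,\tag{A}$$
where $J$ runs over the subintervals of $[-1,1]$. This places no restriction on the copula. Uniform marginals satisfy (A), and increasing transformations of the inputs leave the HOFD unchanged.

For $z$ in the open unit disc $\mathbb D$, let $\omega_z$ be the image of the Poisson measure $\frac{1-|z|^2}{|e^{\mathrm i\theta}-z|^2}\frac{d\theta}{2\pi}$ under $\theta\mapsto\cos\theta$. With $e^{-\infty}=0$, define
$$\Gamma_{ij}(z)=\int\exp\Big(\int\log c_{ij}(x,y)\,\omega_z(dx)\Big)P_j(dy),$$
$$\gamma=\min_{i,j,k\text{ distinct}}\ \inf_{z\in\mathbb D}\big(\Gamma_{ij}(z)+\Gamma_{ik}(z)\big).$$
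Jensen's inequality gives $0\le\Gamma_{ij}\le1$. For an independent pair, $\Gamma_{ij}=1$.

**Theorem 3.1.** *Assume (A), and use the orthonormal polynomials of the marginals.*

1. *The procedure of order two converges if and only if (E$_2$) holds and $\gamma>0$.*
2. *Otherwise $\kappa_L\to\infty$, at every order $d\ge2$.*

*Moreover,*
$$\liminf_L\kappa_L\ge(8\gamma)^{-1/2}-1.\tag{1}$$
*For (1), assumption (A) may be weakened to Szegő's condition $\int_{-1}^1(1-x^2)^{-1/2}\log w_i(x)\,dx>-\infty$.*

### 3.2. Arbitrary bases

For disjoint nonempty $u,v$, put
$$\mathcal M_{uv}=\inf_\omega\int\Big(\int\frac{\omega(dx)}{c_{uv}(x,y)}\Big)^{-1}P_v(dy),$$
where $\omega$ runs over the probability measures with $\omega\ll P_u$.

**Theorem 3.2.** *Assume (H.1).*

1. *The procedure of order two converges for all bounded bases if and only if (E$_2$) holds and, for each $i$, at most one $j$ satisfies $\mathcal M_{ij}=0$.*
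2. *If $\mathcal M_{u,-u}>0$ for all nonempty $u\subset[1:p]$ with $|u|\le d$, the procedure of order $d$ converges for all bases.*

**Interpretation.** Condition (C.2) of [1] asks that $c_{u,-u}\ge M>0$. It implies $\mathcal M_{u,-u}\ge M$, so it guarantees convergence. It is a condition on the minimum of the copula density. At order two, convergence for all bases depends only on harmonic means, and convergence for polynomials only on certain geometric means. In both criteria one bad partner per input is harmless, because a cancellation needs two interactions.

### 3.3. Hermite bases

Let $\mathbf X$ be centred Gaussian, with unit variances and invertible correlation matrix $\Sigma=(\rho_{ij})$. Then (E$_d$) holds for all $d$ (Lemma A.5), so the target of the procedure is well defined.

**Theorem 3.3.** *Use Hermite polynomials, and let $d\ge2$.*

1. *The procedure converges if and only if each input is correlated with at most one other.*
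2. *If $i,j,k$ are distinct and $0<|\rho_{ik}|\le|\rho_{ij}|$, then*
$$\kappa_L\ge\tfrac12(1-\rho_{ik}^2)^{-L/2}-1.$$
3. *In that case, take $d=2$ and $Y=\mathbf 1\{X_i>\rho_{ik}X_k\}$. Then $\max_uV(\eta_u^L)$ grows at least exponentially along even $L$.*

**Remark 3.4.** For $p=3$, order two gives the whole HOFD. More generally, suppose that the inputs form independent groups of size at most three, as in the tank model of [1]. By Lemma A.4, the equivalences in Theorems 3.1 and 3.2 then hold at every order.

## 4. An oversampled procedure

The instability comes from imposing too few orthogonality constraints. It can be removed by oversampling, an idea used by Adcock and Hansen [18] in generalized sampling.

For $L'\ge L$, let $\Pi_u^{L'}$ be the orthogonal projection onto $\sum_{v\subset u}H_v^{L'}$. Replace $H_u^{0,L}$ by $(I-\Pi_u^{L'})H_u^L$. The choice $L'=L$ is the HOGS procedure. A larger $L'$ leaves the number of regression coefficients unchanged, and the additional constraints involve only the law of the inputs.

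**Proposition 4.1.** *Assume (H.1) and (E$_d$). There is a sequence $\Lambda(L)$, depending only on $P$, $d$ and the bases, such that the oversampled components tend to $\eta_u$ for every $\eta$, as $L\to\infty$ with $L'\ge\Lambda(L)$. For Gaussian inputs and Hermite bases, one can take $\Lambda(L)=dL$.*

## 5. Application

Unless otherwise stated, the marginals are uniform on $[-1,1]$ and the bases are Legendre polynomials. Put $\tau(x)=\log\frac{1+x}{1-x}$. On the unit circle, $\tau(\cos\theta)$ is the real part of $2\log\frac{1+z}{1-z}$, whose imaginary part is $\pm\pi$. The real and imaginary parts of a function in the Hardy space $\mathbb H^2$ have equal variances under each Poisson measure. Hence
$$V_{\omega_z}(\tau)\le\pi^2\qquad(z\in\mathbb D).\tag{2}$$

**Test case 1: Gaussian copulas.** Let $\Phi$ be the normal distribution function and $T(x)=\Phi^{-1}(\frac{1+x}2)$. Given $X_i=x$, the variable $T(X_j)$ has law $N(\rho_{ij}T(x),1-\rho_{ij}^2)$. Completing the square gives
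$$\Gamma_{ij}(z)=\exp\Big(-\frac{\rho_{ij}^2}{2(1-\rho_{ij}^2)}V_{\omega_z}(T)\Big).$$
The derivative $dT/d\tau=\Phi(T)(1-\Phi(T))/\Phi'(T)$ is bounded, so (2) gives $\gamma>0$. By Lemma A.5, the procedure of order two converges for every nondegenerate Gaussian copula.

**Test case 2: tail dependence.** Suppose that $\log c_{ij}(x,y)$ is $B$-Lipschitz in $\tau(x)$, uniformly in $y$. Choose $x_0$ with $\tau(x_0)=\int\tau\,d\omega_z$. By (2),
$$\int\log c_{ij}(x,y)\,\omega_z(dx)\ge\log c_{ij}(x_0,y)-B\pi,$$
so $\Gamma_{ij}\ge e^{-B\pi}$.

For the Clayton copula with parameter $\alpha>0$, differentiation gives $B=1+\alpha$. For a Student copula, let $t$ be the quantile of $x$. Then $|\partial_t\log c_{ij}|\le C(1+|t|)^{-1}$ and $d\tau/dt\ge C^{-1}(1+|t|)^{-1}$, so $B<\infty$. In both families the procedure of order two converges exactly when (E$_2$) holds.

**Test case 3: constrained inputs.** Let $\mathbf X$ be uniform on a ball or on a standard simplex, and use the Jacobi polynomials of its marginals. For almost every $y$, $c_{ij}(\cdot,y)$ vanishes on an interval. Thus $\gamma=0$, and the procedure diverges by (1).

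**Test case 4: arbitrarily weak dependence.** Let $k$ be smooth, 2-periodic and positive except at the even integers. Assume that $k$ has mean one, that $k^2$ has mean at most $1+\varepsilon$, and that $k(t)=O(e^{-1/|t|})$ at zero. Give $(X_1,X_2,X_3)$ the density $k(x_1-x_2)k(x_1-x_3)$ with respect to the uniform law. Then (H.1) holds. Since $\log k$ is not integrable, $\Gamma_{12}=\Gamma_{13}=0$, and the procedure diverges.

The HOFD nevertheless exists for small $\varepsilon$. Write $q_u$ for the marginal densities with respect to the uniform law. Cauchy–Schwarz gives $|q_{23}-1|\le\varepsilon$. For non-nested $u,v$, integration with $\mathbf x_{u\cap v}$ fixed gives
$$\int\frac{q_{u\cup v}^2}{q_uq_v}\le\frac{(1+\varepsilon)^2}{1-\varepsilon}=:1+\chi^2.$$
Elements $h_u\in H_u^0$ and $h_v\in H_v^0$ are centred given $\mathbf X_{u\cap v}$. Conditional Cauchy–Schwarz therefore gives $|\langle h_u,h_v\rangle|\le\chi\|h_u\|\|h_v\|$, and (E$_3$) follows for small $\chi$.

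**Interpretation.** Convergence depends on how the density vanishes relative to the basis. Strong dependence may be harmless and weak dependence may not be. Three correlated Gaussian inputs give divergence with Hermite polynomials, but convergence with Legendre polynomials on the uniform scale. Two correlations of $0.85$ sharing an input already give $\kappa_{10}>300$ in the Hermite case. The Gaussian experiment of [1] has a single correlated pair, so it could not reveal this.

## 6. Conclusions and perspectives

Existence of the HOFD does not ensure that the HOGS procedure computes it. We have found the exact additional condition at order two, for polynomials and for all bounded bases, and at every order in the Hermite case. When it fails, oversampling provides a remedy under (H.1).

For $d\ge3$ and general dependence, the condition $\gamma>0$ remains necessary, but we have not proved a converse. A full criterion would presumably involve weighted Hardy spaces on the polydisc. It also remains to quantify $\Lambda(L)$ outside the Gaussian case and to study the penalized versions of the procedure.

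## Appendix A. Convergence results

### Reminder

Let $m$ be normalized Lebesgue measure on the circle $\zeta=e^{\mathrm i\theta}$, and let $\mathbb H^q$ denote the Hardy spaces. We use the following known facts.

**(F1)** (Beurling, Szegő; see [13].) Let $0\le v\in L^1(m)$. If $\log v\in L^1(m)$, the outer function
$$O_v(z)=\exp\Big(\frac12\int\frac{\zeta+z}{\zeta-z}\log v(\zeta)\,dm\Big)$$
belongs to $\mathbb H^2$ and satisfies $|O_v|^2=v$ on the circle, and $O_v\,\mathbb C[\zeta]$ is dense in $\mathbb H^2$. Otherwise $\mathbb C[\zeta]$ is dense in $L^2(v\,dm)$, and we set $O_v=0$.

**(F2)** (Smirnov; see [13].) If a real function $\phi$ and its conjugate function $\tilde\phi$ are integrable, then $\phi+\mathrm i\tilde\phi\in\mathbb H^1$. Its Taylor coefficients are $\hat\phi(0)$ and $2\hat\phi(n)$, $n\ge1$.

**(F3)** [14] Under (A), the transform $\mathcal Tf(x)=\frac1\pi\,\mathrm{p.v.}\int_{-1}^1\frac{f(s)}{s-x}ds$ is bounded on $L^2([-1,1],dx/w_i)$. To apply [14], extend $w_i$ to the line by reflections.

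**(F4)** [15, 16] Let $D=(D_n):\mathbb D\to\ell^2$ be bounded and analytic, with $\inf_z\|D(z)\|>0$. There is a bounded analytic $g:\mathbb D\to\ell^2$ with $\sum_nD_ng_n=1$.

**(F5)** [19] For Gaussian $\mathbf X$, let $J_n$ be the orthogonal projection onto the $n$-th Wiener chaos. It maps $H_u$ into the polynomials of degree at most $n$ in $\mathbf x_u$. It maps a monomial $\mathbf x^\alpha$ to a combination of monomials $\mathbf x^\beta$ with $\beta\le\alpha$. Let $\mathsf h_n$ be the normalized Hermite polynomial, and let $\xi,\xi'$ be linear forms in $\mathbf X$ of variance one. Then
$$\langle\mathsf h_n(\xi),\mathsf h_n(\xi')\rangle=\langle\xi,\xi'\rangle^n,\qquad\|\mathbb E[\mathsf h_n(\xi)\mid\mathbf X_u]\|=\|\mathbb E[\xi\mid\mathbf X_u]\|^n.$$
In particular, for Hermite bases $J_n$ preserves $H_u$, $H_u^0$, $H_u^L$ and $H_u^{0,L}$, and commutes with $E_u^L$.

We also use the *peeling argument* of [2, 4]. Suppose that every sum $f=\sum f_v$ satisfies $\|f_u\|\le C\|f\|$ whenever $u$ has maximal cardinality among its nonzero terms. Subtracting these terms one at a time bounds all components by $C'\|f\|$, where $C'$ depends only on $C$ and $p$. For $u=\emptyset$ and $u=[1:p]$, the hypothesis holds by orthogonality.

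### A.1. Preliminary results

**Proof of Proposition 2.1.** If $h_u\in H_u^0$, its projection onto $H_u^L$ belongs to $H_u^{0,L}$ and tends to $h_u$. Passing to the limit in the definition of $\kappa_L$ gives the first assertion.

Let $g_v$ be the projection of $\eta_v$ onto $H_v^L$. Then $\eta_u^L-g_u=E_u^L\sum_v(\eta_v-g_v)$, and $\|E_u^L\|\le\kappa_L$. This gives the second assertion.

For the third, work in $\mathcal H_d$. We have $\kappa_L^2\le\sum_u\|E_u^L\|^2$ and $\|E_\emptyset^L\|=1$, so $\sup_L\|E_u^L\|=\infty$ for some $u\neq\emptyset$. An idempotent $E$ satisfies $EE^*=E(E+E^*-I)$, whence $\|E\|\le\|E+E^*\|+1$. The quadratic forms
$$q_L(\eta)=\langle E_u^L\eta,\eta\rangle=V(Y)S_u^L$$
are therefore not uniformly bounded on the unit ball. Since $2q_L(h)=q_L(\eta+h)+q_L(\eta-h)-2q_L(\eta)$, each closed set $\{\eta:\sup_L|q_L(\eta)|\le N\}$ has empty interior. Their union is meagre. ∎

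**Lemma A.1.** *For distinct $i,j,k$ and real or complex $b\in H_i$,*
$$\operatorname{dist}(b,H_i^L)\le(1+\kappa_L)\big(\operatorname{dist}(b,H_{ij}^L)+\operatorname{dist}(b,H_{ik}^L)\big).$$

*Proof.* Complexification does not change $\kappa_L$. Let $f$ and $g$ be the projections of $b$ onto $H_{ij}^L$ and $H_{ik}^L$, and write $f=f_\emptyset+f_i+f_j+f_{ij}$. The orthogonal functions $f_j$ and $f_{ij}$ are also components of $f-g$. Hence
$$\|b-f_\emptyset-f_i\|\le\|b-f\|+\kappa_L\|f-g\|.$$
Finally, $\|f-g\|\le\|b-f\|+\|b-g\|$. ∎

For the converse, let $N_{ij}^L$ be the span of the functions $\psi_l^i(x_i)a(x_j)$ with $l\le L$ and $a$ bounded and measurable.

**Lemma A.2.** *Let $d=2$, let the bases be bounded, and assume (E$_2$). Suppose that there is a constant $A$ such that, for all $L$, all $i$ and all families $(b_j)_{j\ne i}$ in $H_i$ with $\sum_jb_j\in H_i^L$,*
$$\max_{j\ne i}\operatorname{dist}(b_j,H_i^L)\le A\sum_{j\ne i}\operatorname{dist}(b_j,N_{ij}^L).\tag{3}$$
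*Then $\sup_L\kappa_L<\infty$.*

*Proof.* Let $f=\sum f_u$ with $f_u\in H_u^{0,L}$ and $\|f\|=1$. By (E$_2$), each centred function $f_{ij}$ has an exact decomposition
$$f_{ij}=h_{ij}+b_{ij}+b_{ji},\qquad h_{ij}\in H_{ij}^0,\quad b_{ij}\in H_i^0,\quad b_{ji}\in H_j^0.$$
The exact components of $f$ are $f_\emptyset$, the functions $r_i=f_i+\sum_jb_{ij}$, and the $h_{ij}$. All have norm at most $K$.

Since $f_{ij}-b_{ji}$ lies in the closure of $N_{ij}^L$, we have $\operatorname{dist}(b_{ij},N_{ij}^L)\le K$. Subtract $r_i$ from one member of the family $(b_{ij})_j$. The sum becomes $-f_i\in H_i^L$, and (3) gives
$$\operatorname{dist}(b_{ij},H_i^L)\le(Ap+1)K\qquad\text{for all }j\ne i.$$
As $f_{ij}$ is orthogonal to $H_i^L+H_j^L$,
$$\|f_{ij}\|=\operatorname{dist}(f_{ij},H_i^L+H_j^L)\le(2Ap+3)K.$$
Thus $f_\emptyset+\sum_if_i$ is bounded independently of $L$. Since $f_i\in H_i^0$, condition (E$_2$) bounds each of its terms. ∎

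**Lemma A.3.** *Assume (H.1). Let $U$ be a finite-dimensional subspace of $H_u$, and let $b\in H_u$. If $f\in H_{u\cup v}$ satisfies $f(\cdot,y)\in U$ for almost every $y$, then*
$$\mathcal M_{uv}\operatorname{dist}(b,U)^2\le\|b-f\|^2.$$

*Proof.* Choose a unit vector $e\in H_u$, orthogonal to $U$, with $\langle b,e\rangle=\operatorname{dist}(b,U)$. For almost every $y$,
$$\operatorname{dist}(b,U)^2=\Big(\int(b-f)e\,dP_u\Big)^2\le\int(b-f)^2c_{uv}\,dP_u\int\frac{e^2}{c_{uv}}\,dP_u.$$
Divide by the last factor and integrate in $y$, taking $\omega=e^2P_u$. ∎

**Lemma A.4.** *If the inputs form independent groups, the constant $\kappa_L$ of order $p$ is the product of the full-order constants of the groups. Under (E$_2$), the constant of a group of size at most two is at most $K$. For a group of size three, the constants of orders two and three coincide.*

*Proof.* By independence, $H_u^{0,L}=\bigotimes_BH_{u\cap B}^{0,L}$, where $B$ runs over the groups. The summation map $(f_u)\mapsto\sum f_u$ is thus the tensor product of the summation maps of the groups, and $\kappa_L$ is the norm of its inverse. The other assertions hold because the top component of a group is orthogonal to all the others, and $H_i^{0,L}\subseteq H_i^0$. ∎

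The next lemma is close to Hartz's theorem [20] that finite sums of Fock spaces over finite-dimensional subspaces are closed. We give a direct proof.

**Lemma A.5.** *A nondegenerate Gaussian vector satisfies (E$_p$).*

*Proof.* Standardize the inputs. By (F5), it suffices to consider $f=\sum h_v$, where the $h_v\in H_v^0$ are polynomials of degree at most some $N\ge p$. Let $u\ne\emptyset,[1:p]$ have maximal cardinality among the nonzero terms. With $\partial_u=\prod_{i\in u}\partial_i$, we have $\partial_uf=\partial_uh_u$.

The adjoint of $\partial_i$ in $L^2(P_u)$ is $A_i=-\partial_i+(\Sigma_u^{-1}\mathbf x_u)_i$. These operators commute, and
$$\|A_ig\|^2=\|\partial_ig\|^2+(\Sigma_u^{-1})_{ii}\|g\|^2\ge\|g\|^2.$$
Consider $\partial_u$ as a map from the polynomials in $\mathbf x_u$ of degree at most $N$ to those of degree at most $N-|u|$. Its adjoint is $A_u=\prod_{i\in u}A_i$, and its kernel lies in $\sum_{v\subset u}H_v$. Hence $h_u=A_ug$ for a polynomial $g(\mathbf x_u)$.

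Write the density of $\mathbf X$ as $p_uq$, where $q$ is the conditional density of $\mathbf X_{-u}$ given $\mathbf X_u$. Leibniz's rule gives
$$k:=(-1)^{|u|}\frac{\partial_u(g\,p_uq)}{p_uq}=\sum_{v\subseteq u}(A_{u\setminus v}g)\,\pi_v,\qquad\pi_v=(-1)^{|v|}\frac{\partial_vq}q.$$
Each $\pi_v$ is a fixed polynomial in $\mathbf X_{-u}-\mathbb E[\mathbf X_{-u}\mid\mathbf X_u]$, and so is independent of $\mathbf X_u$. Therefore $\|k\|\le C\|h_u\|$, with $C=\sum_v\|\pi_v\|$. Integration by parts gives
$$\langle f,k\rangle=\langle\partial_uh_u,g\rangle=\|h_u\|^2.$$
Thus $\|h_u\|\le C\|f\|$, and peeling concludes. ∎

### A.2. Proof of Theorem 3.1

By Proposition 2.1, it is enough to prove (1), and to show that (E$_2$) and $\gamma>0$ imply $\sup_L\kappa_L<\infty$ for $d=2$. Note that (A) implies Szegő's condition. Indeed, $w_i$ and $1/w_i$ are integrable, so $\log w_i\in L^3(dx)$, while $(1-x^2)^{-1/2}\in L^{3/2}(dx)$.

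**New settings.** Fix $i$. Identify a function $b(x_i)$ with the even function $b(\cos\theta)$ on the circle. Then $P_i$ becomes $W\,dm$, where $W=\pi w_i(\cos\theta)|\sin\theta|$ and $\log W\in L^1(m)$. The space $H_i^L$ becomes the space of even trigonometric polynomials of degree at most $L$. Put
$$\|G\|_*^2=\int\frac{|G|^2}W\,dm,\qquad\mathcal N_L=\{G\in z^{L+1}\mathbb H^1:\|G\|_*<\infty\}.$$
If $G\in\mathcal N_L$, then $\int bG\,dm=0$ for all $b\in H_i^L$. The space $\mathcal N_L$ is stable under multiplication by $\mathbb H^\infty$.

Since $\int c_{ij}(\zeta,y)P_j(dy)=1$ for $m$-almost every $\zeta$, we have $c_{ij}(\cdot,y)\in L^1(m)$ for almost every $y$. Let $D_j(\cdot,y)=O_{c_{ij}(\cdot,y)}$, as in (F1). Then
$$|D_j(\zeta,y)|^2\le c_{ij}(\zeta,y),\qquad\int|D_j(z,y)|^2P_j(dy)=\Gamma_{ij}(z)\le1.$$
So $D_j$ belongs to $\mathbb H^2\otimes L^2(P_j)$ and defines a bounded analytic map $\mathbb D\to L^2(P_j)$, with boundary function $D_j(\zeta,y)$.

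**Sufficiency.** Assume (A), (E$_2$) and $\gamma>0$. We verify (3) in three steps.

*Step 1: duality.* We show that for each real $b\in H_i$ there is $G\in\mathcal N_L$ with
$$\int bG\,dm=\operatorname{dist}(b,H_i^L),\qquad\|G\|_*\le C_0,\tag{4}$$
where $C_0$ depends only on $w_i$.

Take a unit vector $e\in H_i$, orthogonal to $H_i^L$, with $\langle b,e\rangle=\operatorname{dist}(b,H_i^L)$. The function $\phi=eW$ is real, even and integrable. It satisfies $\|\phi\|_*=1$ and $\hat\phi(n)=0$ for $|n|\le L$. Its conjugate function is odd and equals
$$\tilde\phi(\theta)=\frac1\pi\,\mathrm{p.v.}\int_0^\pi\frac{\phi(t)\sin\theta}{\cos t-\cos\theta}\,dt=\pi\sin\theta\;\mathcal T(ew_i)(\cos\theta).$$
By (F3),
$$\|\tilde\phi\|_*^2=\int_{-1}^1\frac{|\mathcal T(ew_i)|^2}{w_i}\,dx\le C\int_{-1}^1e^2w_i\,dx=C.$$
In particular $\tilde\phi$ is integrable, by Cauchy–Schwarz. By (F2), $G=\phi+\mathrm i\tilde\phi$ satisfies (4).

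*Step 2: multipliers.* Let $I_j$ be the set of functions
$$Q(z)=\int D_j(z,y)g(z,y)P_j(dy),$$
where $g:\mathbb D\to L^2(P_j)$ is bounded and analytic. It is an ideal of $\mathbb H^\infty$. We claim that, for such $Q$, for $G\in\mathcal N_L$ and for $b\in H_i$,
$$\Big|\int bQG\,dm\Big|\le\|g\|_\infty\|G\|_*\operatorname{dist}(b,N_{ij}^L).\tag{5}$$

If $a$ is bounded, then $\int aD_jg\,dP_j$ belongs to $\mathbb H^\infty$, and its product with $G$ annihilates $H_i^L$. Hence $\iint fD_jgG\,dP_j\,dm=0$ for every $f\in N_{ij}^L$. It follows that
$$\Big|\int bQG\,dm\Big|=\Big|\iint(b-f)D_jgG\,dP_j\,dm\Big|\le\Big(\iint|b-f|^2c_{ij}W\,dP_j\,dm\Big)^{1/2}\|g\|_\infty\|G\|_*.$$
The first factor on the right is $\|b-f\|$, which proves (5).

*Step 3: separation.* For distinct $j,k\ne i$, the map $(D_j,D_k)$ has squared norm between $\gamma$ and $2$. Apply (F4) in a real orthonormal basis of $L^2(P_j)\oplus L^2(P_k)$. This gives $Q_{jk}\in I_k$ with $1-Q_{jk}\in I_j$. The product $R_j=\prod_{k\ne i,j}Q_{jk}$ satisfies
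$$1-R_j\in I_j,\qquad R_j\in I_k\quad(k\ne i,j).$$
These functions do not depend on $L$.

Now let $\sum_kb_k\in H_i^L$, and choose $G$ for $b_j$ as in (4). Since $\int(\sum_kb_k)R_jG\,dm=0$,
$$\operatorname{dist}(b_j,H_i^L)=\int b_j(1-R_j)G\,dm-\sum_{k\ne i,j}\int b_kR_jG\,dm.$$
Applying (5) to each term proves (3). Lemma A.2 concludes.

**Necessity.** We prove (1) under Szegő's condition. Fix $z_0\in\mathbb D$, and put $\alpha=(1-|z_0|^2)^{-1/2}$. Define
$$\beta(\zeta)=\frac1{O_W(\zeta)(\zeta-z_0)},\qquad b_L(\zeta)=\zeta^{-L}\beta(\zeta)+\zeta^L\beta(\bar\zeta).$$
The function $b_L$ is even and belongs to the complexification of $H_i$.

*Step 4: distance to the main effects.* The function $G=\zeta^{L+1}O_W/(1-\bar z_0\zeta)$ belongs to $\mathcal N_L$, and $\|G\|_*=\alpha$. Moreover,
$$\int b_LG\,dm=\int\frac{dm}{|1-\bar z_0\zeta|^2}+\int\zeta^{2L+1}\frac{\beta(\bar\zeta)O_W(\zeta)}{1-\bar z_0\zeta}\,dm.$$
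The first integral equals $\alpha^2$. The fraction in the second is bounded because $W$ is even, so that integral tends to zero by the Riemann–Lebesgue lemma. Therefore
$$\liminf_L\operatorname{dist}(b_L,H_i^L)\ge\alpha.\tag{6}$$

*Step 5: distance to the interactions.* For almost every $y$, the weight $c_{ij}(\cdot,y)W$ has integral one, and
$$\inf_{a\in\mathbb C[\zeta]}\int|\beta-a|^2c_{ij}(\cdot,y)W\,dm=\alpha^2|D_j(z_0,y)|^2.\tag{7}$$
Indeed, if $\log c_{ij}(\cdot,y)$ is not integrable, both sides vanish by (F1). Otherwise $D_j(\cdot,y)O_W$ is the outer function of the weight. By (F1), the left side is then the squared distance in $L^2(m)$ from $D_j(\zeta,y)/(\zeta-z_0)$ to $\mathbb H^2$. The part of this function orthogonal to $\mathbb H^2$ is $D_j(z_0,y)/(\zeta-z_0)$, which gives (7).

The best approximant of degree at most $N$ in (7) has coefficients measurable in $y$, by the normal equations. Its error decreases with $N$ and is dominated by the $P_j$-integrable function $\int|\beta|^2c_{ij}(\cdot,y)W\,dm$. Given $\varepsilon>0$, choose $N$ large, set the approximant to zero where its coefficients are very large, and approximate the resulting bounded coefficients by polynomials in $L^2(P_j)$. We obtain one polynomial $a(\zeta,y)$, independent of $L$, with
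$$\iint|\beta-a|^2c_{ij}W\,dm\,dP_j\le\alpha^2\Gamma_{ij}(z_0)+\varepsilon.$$
For $L\ge\deg a$, the function $\zeta^{-L}a(\zeta,y)+\zeta^La(\bar\zeta,y)$ lies in the complexification of $H_{ij}^L$. The weight is even, so the triangle inequality gives
$$\limsup_L\operatorname{dist}(b_L,H_{ij}^L)\le2\alpha\sqrt{\Gamma_{ij}(z_0)}.\tag{8}$$

The same bound holds with $k$ in place of $j$. By Lemma A.1, (6) and (8),
$$1+\liminf_L\kappa_L\ge\frac1{2\big(\sqrt{\Gamma_{ij}(z_0)}+\sqrt{\Gamma_{ik}(z_0)}\big)}\ge\big(8(\Gamma_{ij}(z_0)+\Gamma_{ik}(z_0))\big)^{-1/2}.$$
Optimizing over $z_0,i,j,k$ gives (1). ∎

### A.3. Proof of Theorem 3.2

**Sufficiency.** For the second assertion, let $u$ have maximal cardinality among the nonzero terms of $f=\sum f_v$. For fixed $\mathbf x_{-u}$, the function $f_u-f$ belongs to $U=\sum_{v\subset u}H_v^L$, and $f_u\perp U$. Lemma A.3 gives $\mathcal M_{u,-u}\|f_u\|^2\le\|f\|^2$. Peeling bounds $\kappa_L$.

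For the first assertion, Lemma A.3 gives
$$\operatorname{dist}(b_j,H_i^L)\le\mathcal M_{ij}^{-1/2}\operatorname{dist}(b_j,N_{ij}^L)$$
for all $j$ but at most one. If $\sum_jb_j\in H_i^L$, the remaining distance to $H_i^L$ is at most the sum of the others. So (3) holds, and Lemma A.2 applies.

**Necessity.** Bounded bases exist, so (E$_2$) is necessary by Proposition 2.1. Suppose that $\mathcal M_{ij}=\mathcal M_{ik}=0$ with $j\ne k$. Let $\varepsilon>0$. For each $r$, let $U_r$ be a finite-dimensional space of bounded functions of $x_r$ containing $1$. We enlarge these spaces so that the stability constant becomes large.

Average two nearly minimizing measures for $\mathcal M_{ij}$ and $\mathcal M_{ik}$. This at most doubles each of the two integrals, so we obtain a probability density $\omega$ with respect to $P_i$ for which both are less than $\varepsilon^2$. Put
$$Z_N=\int\min(\omega,N)\,dP_i,\qquad\omega_N=\frac{\min(\omega,N)}{Z_N},\qquad t_N(y)=\Big(\int\frac{\omega_N\,dP_i}{c_{ij}(\cdot,y)+1/N}\Big)^{-1}.$$
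Jensen's inequality gives $t_N\le2\|\omega_N\|_\infty$. The functions $t_N/Z_N$ decrease to $(\int\omega/c_{ij}\,dP_i)^{-1}$. So $\int t_N\,dP_j<\varepsilon^2$ for large $N$, and likewise for $k$.

Since $P_i$ is diffuse, Lyapunov's convexity theorem gives a measurable sign $s(x)=\pm1$ such that the bounded unit vector $e=s\sqrt{\omega_N}$ is orthogonal to $U_i$. The bounded function
$$f(x,y)=e(x)\Big(1-\frac{t_N(y)}{c_{ij}(x,y)+1/N}\Big)$$
satisfies
$$\int f(\cdot,y)e\,dP_i=0,\qquad\|e-f\|^2\le\int t_N\,dP_j<\varepsilon^2.$$

Approximate $f$ in $L^2(P_{ij}+P_i\otimes P_j)$ by a finite sum $f'$ of products of bounded functions. Then subtract $e(x)\int f'(\cdot,y)e\,dP_i$, whose norm is at most $\|e\|_\infty\|f'-f\|_{L^2(P_i\otimes P_j)}$. This gives a finite sum $\sum_la_l(x_i)a'_l(x_j)$ within $\varepsilon$ of $e$, with bounded factors and every $a_l\perp e$. Do the same for $k$.

Add all these factors to $U_i$, $U_j$ and $U_k$. Add further bounded functions, keeping $U_i\perp e$, until all $U_r$ have the same dimension $L+1$. For any bases with $H_r^L=U_r$, Lemma A.1 gives
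$$\kappa_L\ge\frac1{2\varepsilon}-1.$$
Repeat with $\varepsilon=1/n$, $n=1,2,\dots$. Before step $n$, add to each $U_r$ the $n$-th term of a total sequence of bounded functions in $L^2(P_r)$. Orthonormalizing along these nested spaces gives bounded bases with $\sup_L\kappa_L=\infty$. ∎

### A.4. Proof of Theorem 3.3

If each input is correlated with at most one other, the inputs form independent groups of size at most two. Lemmas A.4 and A.5 give convergence. The converse follows from the second assertion, which we now prove.

Let $n=L+1$, $\sigma_{ij}=(1-\rho_{ij}^2)^{1/2}$ and $\xi_{ij}=(X_i-\rho_{ij}X_j)/\sigma_{ij}$. Define
$$e_{ij}=\sigma_{ij}^n\,\frac{\mathsf h_n(\xi_{ij})-(-\rho_{ij})^n\,\mathsf h_n(\xi_{ji})}{1-\rho_{ij}^{2n}}.$$
This polynomial has total degree $n$. It has no term in $x_j^n$, and it has the same coefficient of $x_i^n$ as $\mathsf h_n(x_i)$. Hence
$$\mathsf h_n(X_i)-e_{ij}\in H_{ij}^L.$$
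Since $\langle\xi_{ij},\xi_{ji}\rangle=-\rho_{ij}$, (F5) gives
$$\|e_{ij}\|^2=\frac{\sigma_{ij}^{2n}}{1-\rho_{ij}^{2n}}\le\sigma_{ij}^{2L},\qquad\langle e_{ij},\mathsf h_n(\xi_{ij})\rangle=\sigma_{ij}^n.\tag{9}$$
The same holds for $k$, and $\sigma_{ij}\le\sigma_{ik}$. The function $\mathsf h_n(X_i)$ is at distance one from $H_i^L$. Lemma A.1 gives $1\le2(1+\kappa_L)\sigma_{ik}^L$, as claimed.

For the third assertion, put $h=\mathsf h_n(\xi_{ik})$ and
$$\lambda=\max\big\{\|\mathbb E[\xi_{ik}\mid\mathbf X_u]\|:\ |u|\le2,\ u\ne\{i,k\}\big\}.$$
Both coefficients of $\xi_{ik}$ are nonzero and $\Sigma$ is invertible, so $0<\lambda<1$. The function $g=e_{ik}-e_{ij}$ belongs to $H_{ij}^L+H_{ik}^L$. By (9) and (F5),
$$\|g\|\le(2+o(1))\sigma_{ik}^n,\qquad\langle g,h\rangle=(1+o(1))\sigma_{ik}^n.$$
The orthogonal projection $\bar h=\sum_uE_u^Lh$ therefore has norm at least $\frac12-o(1)$.

On the other hand, $h\perp H_{ik}^L$. Indeed, $\xi_{ik}$ is independent of $X_k$, and for fixed $X_k$ an element of $H_{ik}^L$ is a polynomial of degree at most $L$ in $\xi_{ik}$. By (F5),
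$$\tfrac14-o(1)\le\langle\bar h,h\rangle\le\lambda^n\sum_u\|E_u^Lh\|.$$

Finally, $Y=\mathbf 1\{\xi_{ik}>0\}$ satisfies $J_nY=a_nh$. For even $L$, integration by parts gives
$$a_n^2=\frac1{2\pi n}\binom L{L/2}2^{-L}\asymp n^{-3/2}.$$
As $J_n$ commutes with $E_u^L$,
$$\sum_uV(\eta_u^L)^{1/2}\ge\big(\tfrac14-o(1)\big)|a_n|\lambda^{-n}.\qquad∎$$

### A.5. Proof of Proposition 4.1

By (E$_d$), the space $\sum_{v\subset u}H_v=\sum_{v\subset u}H_v^0$ is closed. Let $\Pi_u^\infty$ be the orthogonal projection onto it. The spaces $U_u^L=(I-\Pi_u^\infty)H_u^L$ increase with $L$ and have dense union in $H_u^0$. Their stability constant is at most $K$. As in Proposition 2.1, the least-squares components along these spaces converge to $\eta_u$.

Fix $L$, and let $\psi_{\mathbf l}=\prod_{i\in u}\psi_{l_i}^i$ with $1\le l_i\le L$. The generators $(I-\Pi_u^{L'})\psi_{\mathbf l}$ tend to $(I-\Pi_u^\infty)\psi_{\mathbf l}$ as $L'\to\infty$.

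These limits are linearly independent. By (E$_d$), it suffices to check this for one $u$. Suppose that a combination $\psi$ of the $\psi_{\mathbf l}$ lies in $\sum_{v\subset u}H_v$. By (H.1), its mixed difference in all coordinates, between two independent points of law $\otimes_{i\in u}P_i$, vanishes almost surely. Averaging over the second point gives $\psi=0$, because every factor is centred.

The Gram matrices thus converge to an invertible matrix, and the operators giving the least-squares components converge in norm. Choose $\Lambda(L)$ so that they are within $1/L$ of their limits for $L'\ge\Lambda(L)$. This proves the first claim.

In the Hermite case, the projection $J_0+\dots+J_{dL}$ commutes with $\Pi_u^\infty$, fixes $\psi_{\mathbf l}$, and maps each $H_v$ into $H_v^{dL}$. So $\Pi_u^\infty\psi_{\mathbf l}\in\sum_{v\subset u}H_v^{dL}$. For $L'\ge dL$ we therefore have $\Pi_u^{L'}\psi_{\mathbf l}=\Pi_u^\infty\psi_{\mathbf l}$, and the oversampled spaces are exactly the $U_u^L$. ∎
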